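# Minimax Confidence Regions with Co-Regressors: When Residual-Permuted Sums Cannot Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Residual-Permuted Sums (RPS) method builds exact confidence regions from co-regressors that are independent of the noise, while the regressors may depend on it. Its sums are linear in the residuals, which suggests that it wastes information unless the noise is Gaussian. We show that in the worst case it does not. Consider i.i.d. samples, a fixed dimension, and any finite-variance noise whose density is continuous and positive on an interval and zero elsewhere. Then no valid region has a smaller worst-case asymptotic volume than RPS with many permutations, *even if the noise distribution is known*. The worst case is over regressors with a given excitation level and fourth moment at most $\kappa$, as $\kappa\to\infty$.

For scalar systems with $\pm1$ co-regressors, we find the minimax constant for every $\kappa>1$. RPS attains it if and only if $\kappa$ is at least the fourth moment of the normalized Stein kernel of the noise, which is $65/16$ for Laplacian and $24$ for exponential noise. In the same scalar setting, for *every* finite-variance noise and all but at most one $\kappa$, we determine the asymptotic minimax radius up to a factor that is below $1.2$ at the 95% level. An exact variant of RPS approaches the scalar upper bounds without knowing the noise distribution or $\kappa$.

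## I. Introduction

Confidence regions with finite-sample guarantees are a basic tool of robust system identification. The Sign-Perturbed Sums (SPS) method provides such regions for symmetric noise [2], and data perturbation methods extend it to other invariances [3]. Szentpéteri and Csáji [1] introduced RPS for i.i.d. noise, and proved that it has exact coverage and is strongly consistent. Related constructions now cover separable nonlinear models [6]. The asymptotic shape and the sample complexity of SPS regions are also known [4], [5]. Here we ask how much smaller than RPS a confidence region can be.

Classical theory suggests that there is much to gain. If the regressors are independent of the noise, the inverse Fisher information can replace the noise variance [7]. For the Laplacian noise of the first experiment in [1], this halves the asymptotic variance. For the exponential noise of the second, even the rate improves, from $n^{-1/2}$ to $n^{-1}$.

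However, [1] requires only the *co-regressors* to be independent of the noise. This is an instrumental variable model with fully independent instruments. For such models, exact permutation tests were studied in [8], [9], and their local power was derived in [9]. Gains over linear statistics have been obtained from ranks [10] and from nonlinear functions of the residuals [11], [12]. Efficiency bounds at a given smooth data distribution appear in [12], [13]. Linear statistics are known to be optimal when only moment conditions are assumed [14], but that bound lets the noise distribution depend on the instruments, which is excluded here.

We prove that these gains vanish in the worst case over the regressors. Our results concern i.i.d. samples, noise with finite variance, and the limit $n\to\infty$ in fixed dimension.

1. For each noise with a continuous positive density on an interval, RPS with many permutations has minimax volume, including the constant, as the bound $\kappa$ on the fourth moment of the regressors grows (Theorem 1).
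2. For scalar systems with $\pm1$ co-regressors, one functional $J_\kappa$ of the noise distribution governs the possible improvement at finite $\kappa$. It gives the exact minimax length for the above densities. For arbitrary noise distributions, it gives the minimax radius up to a small factor, except for at most one $\kappa$ (Theorem 2).

To our knowledge, these worst-case bounds for a fixed noise distribution are new. They do not contradict [10]–[13], since RPS can still be improved at particular systems.

Three classical ideas enter the proofs. The first is the Stein kernel [15], together with the Cauchy–Schwarz argument behind the variance bounds of [16]. The second is Huber's variational treatment of least favourable Fisher information [17]. The third is the averaging argument for the volume of Gaussian confidence sets [18], [19].

## II. Problem Setting

We first describe the systems under study and the way regions are compared.

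### A. Data Generation

We observe $(\psi_t,\varphi_t,Y_t)$ for $t\in[n]\doteq\{1,\dots,n\}$, where
$$Y_t=\varphi_t^{\mathrm T}\theta^*+W_t. \tag{1}$$
The regressor $\varphi_t$ and the co-regressor $\psi_t$ take values in $\mathbb R^d$. The triples $(\psi_t,\varphi_t,W_t)$ are i.i.d. copies of $(\psi,\varphi,W)$. A *system* consists of a parameter $\theta^*\in\mathbb R^d$ and a distribution of this triple.

### B. Assumptions

**A1.** *The noise has a fixed distribution $F$ with mean $\mu$ and variance $\sigma^2\in(0,\infty)$.*

**A2.** *The co-regressor is independent of $W$ and has a fixed distribution with $\mathbb E\psi=0$, $\mathbb E\psi\psi^{\mathrm T}=I$ and $\mathbb E\|\psi\|^4<\infty$.*

**A3.** *We have $\mathbb E\|\varphi\|^4\le\kappa$, and $V\doteq\mathbb E\psi\varphi^{\mathrm T}$ satisfies $x^{\mathrm T}Vx\ge\|x\|^2$ for all $x$.*

Let $\mathcal P_\kappa$ be the class of these systems. We take $\kappa\ge\mathbb E\|\psi\|^4$, so that $\varphi=\psi$ is allowed. If $F$ has a finite fourth moment, the systems in our lower bounds satisfy all the assumptions of [1], with $\ell=1$ and $R_n=I$.

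We call $F$ *regular* if it has a density $f$ that is continuous and positive on an open interval $\mathcal I$, possibly unbounded, and zero elsewhere. Its *Stein kernel* is
$$\tau(w)\doteq\frac1{f(w)}\int_w^\infty (x-\mu)f(x)\,dx,\qquad w\in\mathcal I .$$

### C. Size of a confidence region

Fix a rational $p\in(1/2,1)$. A *method* is a sequence of possibly randomized regions $\mathcal C_n$ with jointly measurable indicator functions. It may depend on $F$, $\kappa$ and the distribution of $\psi$. It is *valid* if
$$\liminf_{n}\,\inf_{\mathcal P_\kappa}\mathbb P(\theta^*\in\mathcal C_n)\ge p .$$
Let $\mathcal B_r(\theta)$ be the closed ball of radius $r$ around $\theta$, and define
$$\mathrm{Vol}_\kappa\doteq\lim_{M\to\infty}\limsup_n\,\sup_{\mathcal P_\kappa}\mathbb E\min\{n^{d/2}\operatorname{vol}(\mathcal C_n),M\},$$
$$\mathrm{Rad}_\kappa\doteq\inf\Big\{r>0:\ \liminf_n\,\inf_{\mathcal P_\kappa}\mathbb P\big(\mathcal C_n\subseteq\mathcal B_{r/\sqrt n}(\theta^*)\big)\ge p\Big\}.$$
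The truncation at $M$ is needed because RPS regions are unbounded with a small probability. The radius quantifies the event in the consistency theorem of [1]. We write $\mathrm{Vol}^*_\kappa$ and $\mathrm{Rad}^*_\kappa$ for the infima over valid methods.

Throughout, $G,G_0,G_1,\dots$ are independent standard Gaussian vectors in $\mathbb R^d$. We define $\rho$ by $\mathbb P(\|G\|\le\rho)=p$ and put $v_p\doteq\operatorname{vol}\mathcal B_\rho(0)$. The standard normal distribution function is $\Phi$, and $z_a\doteq\Phi^{-1}(a)$. For $d=1$ we have $\rho=z_{(1+p)/2}$ and $v_p=2\rho$.

## III. The RPS Algorithm with Transformed Residuals

In this section, we define a family of regions that contains RPS and compute their sizes. Let $\tilde\psi_t\doteq\psi_t-\frac1n\sum_s\psi_s$, and let $C_c^\infty$ denote the smooth compactly supported functions on $\mathbb R$.

**Algorithm 1** (inputs: $g\in C_c^\infty$ and integers $m>q>0$ with $p=1-q/m$).

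1. Let $\pi_0$ be the identity. Draw independent uniform permutations $\pi_1,\dots,\pi_{m-1}$ of $[n]$, and a uniform order of $\{0,\dots,m-1\}$ for breaking ties.
2. With $\varepsilon_t(\theta)\doteq Y_t-\varphi_t^{\mathrm T}\theta$, compute
$$S_i^g(\theta)\doteq\frac1{\sqrt n}\sum_{t=1}^n\tilde\psi_t\,g\big(\varepsilon_{\pi_i(t)}(\theta)\big).$$
Let $S_i(\theta)$ be the same sum with the identity function in place of $g$.
3. Set $Z_i(\theta)\doteq\|S_i^g(\theta)\|+m^{-2}\|S_i(\theta)\|$.
4. Accept $\theta$ if at least $q$ of $Z_1(\theta),\dots,Z_{m-1}(\theta)$ rank above $Z_0(\theta)$.

For $g=0$ this is the algorithm of [1] with centered co-regressors and $R_n=I$, and we call it RPS.

### A. Exact coverage

The argument of [1], [3] applies to every $g$. Given the co-regressors, the vectors $(W_{\pi_i(t)})_{t\in[n]}$, $0\le i<m$, are exchangeable. Each $Z_i(\theta^*)$ is the same function of the corresponding vector. Hence the rank of $Z_0(\theta^*)$ is uniform, and the coverage is exactly $p$ for every $n$ and every noise distribution.

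### B. Size of the regions

For the identity function, expansions of the following kind are standard, cf. [9]. Put $s_g^2\doteq\operatorname{Var}g(W)$, $V^g\doteq\mathbb E[\psi\varphi^{\mathrm T}g'(W)]$ and
$$\Delta_i^g(u)\doteq S_i^g(\theta^*-u/\sqrt n)-S_i^g(\theta^*).$$

**Lemma 1.** *Fix $m$, and let $g$ be the identity or belong to $C_c^\infty$. Along any sequence of systems in $\mathcal P_\kappa$:*

*(i) $(S_i^g(\theta^*))_{0\le i<m}$ converges in distribution to $(s_gG_i)_{0\le i<m}$;*

*(ii) $\sup_{u\ne0}\|\Delta_i^g(u)\|/\|u\|=o_P(1)$ for $i\ge1$;*

*(iii) $\sup_{0<\|u\|\le K}\|\Delta_0^g(u)-V^gu\|/\|u\|=o_P(1)$ for every finite $K$, and also for $K=\infty$ if $g$ is the identity.*

*Proof.* If $\sum_t a_t=0$ and $\pi$ is a uniform permutation, the variance formula for permutation sums [20] gives
$$\mathbb E\Big(\frac1n\sum_t a_tb_{\pi(t)}\Big)^2\le\frac1{n-1}\Big(\frac1n\sum_t a_t^2\Big)\Big(\frac1n\sum_t b_t^2\Big). \tag{2}$$

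(i) We have
$$S_i^g(\theta^*)=n^{-1/2}\sum_t\tilde\psi_{\pi_i^{-1}(t)}\big(g(W_t)-\mathbb Eg(W)\big).$$
The matrix $\frac1n\sum_t\tilde\psi_{\pi_i^{-1}(t)}\tilde\psi_{\pi_k^{-1}(t)}^{\mathrm T}$ tends in probability to $I$ if $i=k$, and to $0$ otherwise by (2). Also, $\max_t\|\tilde\psi_t\|=o_P(\sqrt n)$. The Lindeberg theorem, applied conditionally on the co-regressors and the permutations, proves (i).

For the other claims, write $\Delta_i^g(u)=\int_0^1D_i(su/\sqrt n)\,u\,ds$, where
$$D_i(x)\doteq\frac1n\sum_t\tilde\psi_t\,\varphi_{\pi_i(t)}^{\mathrm T}\,g'\big(W_{\pi_i(t)}+\varphi_{\pi_i(t)}^{\mathrm T}x\big).$$
By the Cauchy–Schwarz inequality, the Lipschitz constant of $D_i$ is at most
$$\|g''\|_\infty\Big(\frac1n\sum_t\|\tilde\psi_t\|^2\Big)^{1/2}\Big(\frac1n\sum_t\|\varphi_t\|^4\Big)^{1/2}=O_P(1).$$
For the identity function, $D_i$ is constant.

(ii) By (2), $D_i(x)=o_P(1)$ for each $x$, and hence uniformly on $\|x\|\le K$. This settles the identity function, and the range $\|u\|\le K\sqrt n$ for $g\in C_c^\infty$. For $\|u\|>K\sqrt n$, the ratio is at most $2\|g\|_\infty K^{-1}\frac1n\sum_t\|\tilde\psi_t\|$. Let $K\to\infty$.

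(iii) Chebyshev's inequality gives $D_0(0)-V^g=o_P(1)$, and the Lipschitz bound completes the proof. ∎

**Lemma 2.** *Let $m\to\infty$ with $q/m=1-p$.*

*(a) For RPS, $\mathrm{Vol}_\kappa\to v_p\sigma^d$.*

*(b) Let $d=1$. There are numbers $\eta_m\to0$, depending only on $p$ and $\sigma$, with the following property. If $s_g\le1$ and $b>0$, then $\mathrm{Vol}_\kappa$ and $\mathrm{Rad}_\kappa$ of Algorithm 1, computed over the systems with $V^g\ge b$, are at most $(2\rho+\eta_m)/b$.*

*Proof.* Fix $m$ and any sequence of systems. Let $T_n=O_P(1)$ be the $q$th largest of the $Z_i(\theta^*)$, $i\ge1$. If $\theta=\theta^*-u/\sqrt n$ is accepted, Lemma 1 yields
$$m^{-2}\big((1-o_P(1))\|u\|-O_P(1)\big)\le Z_0(\theta)\le T_n+o_P(1)\|u\|,$$
where the error terms do not depend on $u$. Thus the accepted $u$ lie in a ball of radius $O_P(1)$. By Lemma 1(iii), they all satisfy
$$\|S_0^g(\theta^*)+V^gu\|+m^{-2}\|S_0(\theta^*)+Vu\|\le T_n+o_P(1). \tag{3}$$
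Conversely, the same expansions show that every $u$ for which the left side is below $T_n-o_P(1)$ is accepted.

Let $\rho_m$ be the $q$th largest of $\|G_1\|,\dots,\|G_{m-1}\|$. Then $\rho_m\to\rho$ in probability. All moments converge as well, since $\rho_m^k\le q^{-1}\sum_{i=1}^{m-1}\|G_i\|^k$ has bounded mean for every $k$.

(a) For $g=0$, $m^2T_n$ converges in distribution to $\sigma\rho_m$. Hence $|\det V|\,n^{d/2}\operatorname{vol}(\mathcal C_n)$ converges in distribution to $v_p(\sigma\rho_m/\rho)^d$. By A3, $|\det V|\ge1$, with equality for $\varphi=\psi$. So $\mathrm{Vol}_\kappa=v_p\sigma^d\,\mathbb E(\rho_m/\rho)^d$.

(b) We have $T_n\le T_n'+T_n''$, where $T_n'$ is the $q$th largest of the $|S_i^g(\theta^*)|$, $i\ge1$, and $T_n''\doteq m^{-2}\max_{i\ge1}|S_i(\theta^*)|$. In distribution, $T_n'$ tends to $s_g\rho_m$, and $T_n''$ tends to a variable with mean at most $\sigma/m$. By (3),
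$$b\sqrt n\operatorname{vol}(\mathcal C_n)\le2T_n+o_P(1),\qquad b\sqrt n\sup_{\theta\in\mathcal C_n}|\theta-\theta^*|\le|S_0^g(\theta^*)|+T_n+o_P(1).$$
Both claims follow from $\rho_m\to\rho$. For the second, we also use that $\mathbb P(|G_0|\le\rho+\eta)>p$ for every $\eta>0$. ∎

## IV. Minimax Optimality of RPS Regions

In this section, we show that the constant in Lemma 2(a) cannot be lowered.

To see the idea, let $\varphi=\psi h(W)$. A small parameter error moves a residual of value $w$ by an amount proportional to $h(w)$. The relative change of the residual density is then proportional to $-(hf)'/f$. For $h=\tau/\sigma^2$, this equals $(w-\mu)/\sigma^2$, so the reference sum of RPS becomes the likelihood score.

### A. Least favourable regressors

**Lemma 3.** *Let $F$ be regular, and let $k\ge0$ be Lipschitz with compact support in $\mathcal I$. Let $\zeta$ be a bounded function of $\psi$ with $\mathbb E\psi\zeta^{\mathrm T}=I$. If*
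$$\int k>1\qquad\text{and}\qquad\mathbb E\|\zeta\|^4\int\frac{k^4}{f^3}<\kappa,$$
*then*
$$\mathrm{Vol}^*_\kappa\ge v_p\Big(\int\frac{(k')^2}{f}\Big)^{-d/2}\det\big(\mathbb E\zeta\zeta^{\mathrm T}\big)^{-1/2}.$$

*Proof.* Mollify $k$, and choose $f_0\in C_c^\infty$ with $0\le f_0\le f$ and $f_0/f$ close to one near the support of $k$. The three integrals change arbitrarily little, and the hypotheses are strict. We may therefore assume that $k$ is smooth and replace $f$ by $f_0$ in the integrals. Put $h\doteq k/f_0\in C_c^\infty$.

*i) Construction.* Independently of $\psi$, draw $W\sim F$ and $\xi\in\{0,1\}$ with $\mathbb P(\xi=1\mid W)=f_0(W)/f(W)$. For small $|a|$, the map $y\mapsto y-ah(y)$ is an increasing diffeomorphism of $\mathbb R$. It fixes the points outside the support of $h$, and so it maps the support onto itself. For $\theta$ near zero, we can thus define $Y$ and $\varphi$ by
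$$Y-\xi\,\zeta^{\mathrm T}\theta\,h(Y)=W,\qquad\varphi\doteq\xi\,\zeta\,h(Y). \tag{4}$$
This is a system (1) with parameter $\theta$ that satisfies A1 and A2. As $\theta\to0$, bounded convergence gives
$$V\to I\int k,\qquad\mathbb E\|\varphi\|^4\to\mathbb E\|\zeta\|^4\int k^4/f_0^3 .$$
Hence the system belongs to $\mathcal P_\kappa$ for all small $\theta$.

*ii) Likelihood.* The observation is a function of $(\psi,\xi,Y)$ that does not involve $\theta$. The likelihood ratio of this triple against $\theta=0$ is $\exp(\xi\,l(\zeta^{\mathrm T}\theta,Y))$, where
$$l(a,y)\doteq\log\frac{f_0(y-ah(y))\,(1-ah'(y))}{f_0(y)}$$
on the support of $h$, and $l=0$ elsewhere. Near $a=0$, the first three derivatives of $l$ in $a$ are uniformly bounded, and $\partial_al(0,y)=-k'(y)/f_0(y)$. The Fisher information is therefore continuous in $\theta$, and at zero it equals
$$\Gamma\doteq\mathbb E\zeta\zeta^{\mathrm T}\int (k')^2/f_0\ \succ\ 0 .$$

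Let $\theta_u\doteq\Gamma^{-1/2}u/\sqrt n$. Write $L_u$ for the likelihood of $n$ samples under $\theta_u$, and $\mathbb E_u$ for the corresponding expectation. For fixed $v$, Taylor's formula and the central limit theorem give, under $\theta_v$,
$$\log\frac{L_{v+x}}{L_v}=x^{\mathrm T}X_n-\frac{\|x\|^2}2+o_P(1) \tag{5}$$
uniformly for bounded $x$, where $X_n$ converges in distribution to $G$.

*iii) Volume.* Take a valid method. Let $\chi(v)$ be the indicator of $\theta_v\in\mathcal C_n$, and put $\mathcal B\doteq\mathcal B_K(0)$ with $K>1$. By Fubini's theorem,
$$\int_{\mathcal B}\mathbb E_u\Big[\int_{\mathcal B}\chi(v)\,dv\Big]du=\int_{\mathcal B}\mathbb E_v[\chi(v)\Lambda_v]\,dv,\qquad\Lambda_v\doteq\int_{\mathcal B}\frac{L_u}{L_v}\,du. \tag{6}$$
For any $c>0$ we have $\chi\Lambda_v\ge c\chi-(c-\Lambda_v)_+$. If $\|v\|\le K-\sqrt K$, then validity and (5) imply
$$\liminf_n\mathbb E_v[\chi(v)\Lambda_v]\ \ge\ cp-\mathbb E\Big(c-\int_{\|x\|\le\sqrt K}e^{x^{\mathrm T}G-\|x\|^2/2}dx\Big)_+\doteq\beta_K .$$
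Let $\gamma$ be the density of $G$, and let $1/c$ be its value on the sphere of radius $\rho$. As $K\to\infty$, the inner integral increases to $1/\gamma(G)$, so
$$\beta_K\to cp-\int_{\|x\|\le\rho}(c\gamma(x)-1)\,dx=v_p .$$
Fatou's lemma and (6) now give
$$\liminf_n\,\sup_{u\in\mathcal B}\,\mathbb E_u\int_{\mathcal B}\chi(v)\,dv\ \ge\ (1-K^{-1/2})^d\beta_K .$$
Finally, with $M=\operatorname{vol}(\mathcal B)/\det(\Gamma)^{1/2}$,
$$\int_{\mathcal B}\chi(v)\,dv\le\det(\Gamma)^{1/2}\min\{n^{d/2}\operatorname{vol}(\mathcal C_n),M\}.$$
Letting $K\to\infty$ proves the lemma. ∎

The proof uses validity only on the family (4). The bound therefore holds even if $\theta^*$ is the only unknown.

### B. Minimax volume

**Theorem 1.** *Assume A1–A3 and that $F$ is regular. For every dimension $d$ and every co-regressor distribution satisfying A2,*
$$\lim_{\kappa\to\infty}\mathrm{Vol}^*_\kappa=v_p\,\sigma^d .$$
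*This is the value that RPS approaches as $m\to\infty$.*

*Proof.* RPS is valid, so Lemma 2(a) gives $\mathrm{Vol}^*_\kappa\le v_p\sigma^d$.

For the converse, take $\eta>0$ and $[\alpha,\beta]\subset\mathcal I$ with $\alpha<\beta$. Put $\mu_0\doteq\mathbb E[W\mid\alpha\le W\le\beta]$ and $s^2\doteq\int_\alpha^\beta(x-\mu_0)^2f(x)\,dx$. Define
$$k(w)\doteq\frac{1+\eta}{s^2}\int_w^\beta(x-\mu_0)f(x)\,dx$$
on $[\alpha,\beta]$, and $k=0$ elsewhere. This function is nonnegative, vanishes at both endpoints, and is Lipschitz. Moreover,
$$\int k=1+\eta,\qquad\int\frac{(k')^2}f=\frac{(1+\eta)^2}{s^2}.$$
For large $K$, let $A\doteq\mathbb E[\psi\psi^{\mathrm T}\mathbb I(\|\psi\|\le K)]$ and $\zeta\doteq A^{-1}\psi\,\mathbb I(\|\psi\|\le K)$. Then $\mathbb E\psi\zeta^{\mathrm T}=I$ and $\mathbb E\zeta\zeta^{\mathrm T}=A^{-1}$. For all large $\kappa$, Lemma 3 gives
$$\mathrm{Vol}^*_\kappa\ge v_p\,s^d(1+\eta)^{-d}\det(A)^{1/2}.$$
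Let $[\alpha,\beta]\uparrow\mathcal I$, $\eta\to0$ and $K\to\infty$. Then $s\to\sigma$ and $A\to I$. ∎

## V. Finite Moment Bounds and Arbitrary Noise

We now determine how much can be gained when $\kappa$ is fixed or $F$ is not regular. In this section $d=1$ and $\psi$ is uniform on $\{-1,1\}$, as in the signed-regressor example of [1].

Let $Q(u)\doteq\inf\{w:F(w)\ge u\}$, and let $dQ$ be its Stieltjes measure on $(0,1)$. Thus $dQ(A)$ is the Lebesgue measure of $\{w:F(w)\in A\}$. An absolutely continuous function $j\ge0$ on $[0,1]$ with $j(0)=j(1)=0$ is *$\kappa$-admissible* if, for some function $h$,
$$j\,dQ=h\,du,\qquad\int_0^1h\,du\ge1,\qquad\int_0^1h^4\,du\le\kappa .$$
Define
$$J_\kappa\doteq\inf\Big\{\int_0^1(j')^2du:\ j\text{ is }\kappa\text{-admissible}\Big\},$$
with $\inf\emptyset=\infty$ and $1/\infty=0$. For regular $F$ we have $h=j/f(Q)$. At $\kappa=1$ only $h=1$ is possible, so $J_1$ is then the Fisher information for location.

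Taking convex combinations of admissible functions shows that $J_\kappa$ is convex in $\kappa$. It is also nonincreasing. Hence its left limit $J_{\kappa-}$ equals $J_\kappa$, except possibly at the single point $\inf\{\kappa:J_\kappa<\infty\}$.

### A. Duality lemma

**Lemma 4.** *If $0<b<\sqrt{J_\kappa}$, there is $g\in C_c^\infty$ with $s_g\le1$ such that $V^g\ge b$ for every system in $\mathcal P_\kappa$.*

*Proof.* For each system, $H(w)\doteq\mathbb E[\psi\varphi\mid W=w]$ satisfies $V^g=\int Hg'\,dF$ and belongs to
$$\mathcal H\doteq\Big\{H\in L^4(F):\ \int H\,dF\ge1,\ \int H^4dF\le\kappa\Big\}.$$
This set is nonempty, convex and weakly compact. The set $\{g\in C_c^\infty:s_g\le1\}$, with the norm $\|g\|_\infty+\|g'\|_\infty$, is convex. Sion's theorem [21] allows the minimum and the supremum of a separately continuous bilinear form over two convex sets to be exchanged when the set of minimization is compact. So, if the claim fails, there is $H\in\mathcal H$ with
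$$\Big|\int Hg'\,dF\Big|\le b\,s_g\qquad\text{for all }g\in C_c^\infty .$$

By the Riesz representation theorem, $\int Hg'\,dF=\int sg\,dF$ for some function $s$ with $\int s\,dF=0$ and $\int s^2dF\le b^2$. Put $k(w)\doteq-\int_{(-\infty,w]}s\,dF$. Fubini's theorem gives $\int kg'\,dw=\int sg\,dF$. Hence $H\,dF-k\,dw$ has zero distributional derivative, and so it is a multiple of Lebesgue measure. Its mass on $[N,N+1]$ tends to zero as $N\to\infty$. Therefore $H\,dF=k\,dw$. In particular, $H$ vanishes at the atoms of $F$.

Let $j(u)\doteq-\int_0^us(Q(v))\,dv$. Then $j(0)=j(1)=0$ and $j\circ F=k$. For any Borel set $A$ with compact closure in $(0,1)$,
$$\int_Aj\,dQ=\int_{\{F\in A\}}k\,dw=\int_{\{F\in A\}}H\,dF=\int_AH(Q(u))\,du .$$
The last step uses that $F(Q(u))=u$ unless $Q(u)$ is an atom. Thus $|j|$ is $\kappa$-admissible, with $h=|H\circ Q|$. This gives $J_\kappa\le b^2$, a contradiction. ∎

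### B. Minimax size

**Theorem 2.** *Assume A1–A3 with $d=1$, $\psi$ uniform on $\{-1,1\}$, and $\kappa>1$.*

*(a) For every $F$,*
$$\frac{2z_p}{\sqrt{J_{\kappa-}}}\ \le\ \mathrm{Rad}^*_\kappa\ \le\ \frac{2z_{(1+p)/2}}{\sqrt{J_\kappa}} .$$

*(b) If $F$ is regular, then $J_{\kappa-}=J_\kappa<\infty$ and*
$$\mathrm{Vol}^*_\kappa=\frac{2z_{(1+p)/2}}{\sqrt{J_\kappa}} .$$

*(c) There are methods, indexed by $m$ and not depending on $F$ or $\kappa$, with coverage exactly $p$, for which the upper limits of $\mathrm{Vol}_\kappa$ and $\mathrm{Rad}_\kappa$ as $m\to\infty$ are at most $2z_{(1+p)/2}/\sqrt{J_\kappa}$.*

The ratio $z_{(1+p)/2}/z_p$ is below $1.2$ for $p=0.95$ and tends to one as $p\to1$.

*Proof.* *i) Upper bounds.* It suffices to prove (c). Let $g_1=0,g_2,g_3,\dots$ be dense in $C_c^\infty$ for the norm $\|g\|_\infty+\|g'\|_\infty$. From the first $\lfloor\sqrt n\rfloor$ samples, compute $\hat\theta\doteq\sum\psi_tY_t/\sum\psi_t\varphi_t$, or zero if this is undefined. Using the residuals $\varepsilon_t(\hat\theta)$ of these samples, compute the empirical versions of $s_{g_i}$ and $V^{g_i}$ for $i\le m$. Among the functions with empirical $s_{g_i}\le1$, choose one with the largest empirical $V^{g_i}$. Run Algorithm 1 with this function on the remaining samples. They are independent of the choice, so the coverage is exact.

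By Chebyshev's inequality, $\hat\theta$ is consistent uniformly on $\mathcal P_\kappa$. So are the $2m$ empirical quantities, because $g_i$ and $g_i'$ are bounded and Lipschitz.

Let $0<b<b'<\sqrt{J_\kappa}$. By Lemma 4, a slight rescaling and density, some $g_i$ has $s_{g_i}<1$ and $V^{g_i}\ge b'$ throughout $\mathcal P_\kappa$. For $m\ge i$, the chosen function therefore satisfies $s_g\le1$ and $V^g\ge b$ at the true system, with probability tending to one uniformly. Apply Lemma 2(b) to each of the finitely many candidates, conditionally on the first samples. Letting $m\to\infty$ and then $b\uparrow\sqrt{J_\kappa}$ proves (c).

*ii) A Lipschitz admissible function.* For the lower bounds we may assume $J_{\kappa-}<\infty$. Fix $J>J_{\kappa-}$. Take a $\kappa'$-admissible function with $\kappa'<\kappa$ and $\int(j')^2<J$, and multiply it by a constant slightly above one. This gives $j\,dQ=h\,du$ with
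$$\int h>1,\qquad\int h^4<\kappa,\qquad\int(j')^2<J. \tag{7}$$
Let $\tilde j$ be a piecewise linear interpolant of $j$ with $\|\tilde j-j\|_\infty\le\eta$. The function $(\tilde j-\eta)_+$ lies between $j-2\eta$ and $j$. By Jensen's inequality, its squared derivative has integral at most $\int(j')^2$. Dominated convergence shows that it satisfies (7) for small $\eta$. We may thus assume that $j$ is Lipschitz with compact support in $(0,1)$. We take $h=0$ wherever $j=0$.

*iii) Lower bound in (a).* Fix $0<r<2z_p/\sqrt J$ and put $\delta\doteq r/\sqrt n$. For large $n$, the maps $u\mapsto u-aj(u)$, $|a|\le\delta$, are increasing bijections of $(0,1)$ with derivative $1+O(\delta)$. For a random $U\in(0,1)$, let $U_s\doteq U-s\psi\delta j(U)$ and
$$Y\doteq Q(U),\qquad\varphi\doteq\frac{Q(U)-Q(U_1)}{\delta}.$$
Consider two distributions of $(\psi,U)$.

- Under $\mathbb P_0$, $U$ is uniform and independent of $\psi$. This is a system with $\theta^*=0$ and $W=Q(U)$.
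- Under $\mathbb P_1$, $U_1$ is uniform and independent of $\psi$. This is a system with $\theta^*=\delta$ and $W=Q(U_1)$.

Both satisfy A1 and A2. To check A3, suppose $j(U)>0$. Between $U$ and $U_1$ we have $j=(1+O(\delta))j(U)$ and $dQ=(h/j)\,du$. Therefore
$$|\varphi|=\psi\varphi=(1+O(\delta))\int_0^1h(U_s)\,ds,$$
with a deterministic constant in $O(\delta)$. If $j(U)=0$, both sides vanish. Under either distribution, each $U_s$ has density $1+O(\delta)$. Hence $\mathbb E\psi\varphi\to\int h$, and $\limsup\mathbb E\varphi^4\le\int h^4$ by Jensen's inequality. By (7), both systems belong to $\mathcal P_\kappa$ for large $n$.

The observations are the same function of $(\psi,U)$ in the two systems. The log-likelihood ratio of $n$ copies of this pair is $\sum_t\log(1-\delta\psi_tj'(U_t))$. Since $j'$ is bounded, it converges in distribution to $\mathcal N(-\nu^2/2,\nu^2)$ under $\mathbb P_0$ and to $\mathcal N(\nu^2/2,\nu^2)$ under $\mathbb P_1$, where
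$$\nu\doteq r\Big(\int(j')^2\Big)^{1/2}<2z_p .$$
A valid method has $\liminf_n\mathbb P_1(\delta\in\mathcal C_n)\ge p$. The Neyman–Pearson lemma then gives
$$\liminf_n\mathbb P_0(\delta\in\mathcal C_n)\ge\Phi(z_p-\nu)>1-p .$$
Consequently $\mathrm{Rad}_\kappa\ge r$. Let $r\uparrow2z_p/\sqrt J$ and $J\downarrow J_{\kappa-}$.

*iv) Lower bound in (b).* Let $F$ be regular. There are smooth functions $k$ with compact support in $\mathcal I$, $0\le k\le f$, and $c\doteq\int k$ arbitrarily close to one. The function $c^{-1}k\circ Q$ is Lipschitz and $c^{-3}$-admissible. So $J_\kappa$ is finite, and hence continuous, for $\kappa>1$.

For $j$ from step ii), $k\doteq j\circ F$ is Lipschitz with compact support in $\mathcal I$. A change of variables gives
$$\int k=\int h,\qquad\int\frac{k^4}{f^3}=\int h^4,\qquad\int\frac{(k')^2}f=\int(j')^2 .$$
Lemma 3 with $\zeta=\psi$ yields $\mathrm{Vol}^*_\kappa\ge2\rho/\sqrt J$. Let $J\downarrow J_\kappa$. ∎

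### C. When RPS can be improved

**Corollary 1.** *Under the assumptions of Theorem 2, the following hold.*

*(a) For regular $F$, the RPS constant is minimax, that is, $\mathrm{Vol}^*_\kappa=2\rho\sigma$, if and only if*
$$\kappa\ \ge\ \kappa^*\doteq\mathbb E[\tau(W)^4]/\sigma^8 .$$

*(b) For any $F$, we have $\mathrm{Rad}^*_\kappa>0$ for some $\kappa$ if and only if, on some open interval, $Q$ is nonconstant and absolutely continuous with $Q'\in L^4$.*

*Proof.* (a) Let $j_*(u)\doteq\sigma^{-2}\int_0^u(\mu-Q(v))\,dv$, so that $\int(j_*')^2=\sigma^{-2}$. Any absolutely continuous $j$ that vanishes at both endpoints satisfies $j(u)=\int_0^1j'(v)(\mathbb I(v\le u)-u)\,dv$. If $j'\in L^2$, integrating against $dQ$ gives
$$\int j\,dQ=\int_0^1j'(v)(\mu-Q(v))\,dv=\sigma^2\int j'j_*' .$$
Fubini's theorem applies because $\int|\mathbb I(v\le u)-u|\,dQ(u)=\mathbb E|W-Q(v)|$ is square integrable in $v$. It follows that $\int j_*\,dQ=1$, and that every admissible $j$ satisfies
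$$\int(j')^2\ \ge\ \sigma^{-2}+\int(j'-j_*')^2. \tag{8}$$

The function $h$ belonging to $j_*$ is $\tau(Q)/\sigma^2$. If $\kappa\ge\kappa^*$, then $j_*$ is admissible and $J_\kappa=\sigma^{-2}$. Conversely, if $J_\kappa=\sigma^{-2}$, then by (8) a minimizing sequence $j_i$ converges uniformly to $j_*$. Fatou's lemma, applied to $(j_i/f(Q))^4$, gives $\kappa^*\le\kappa$. Now use Theorem 2(b).

(b) If $j$ is admissible, there is an open interval on which $j$ is bounded away from zero and $h$ has positive integral. There $dQ=(h/j)\,du$, which gives the condition. Conversely, a suitably scaled tent function on an interval satisfying the condition is admissible for large $\kappa$. So the condition holds exactly when $J_\kappa<\infty$ for some $\kappa$. Now use Theorem 2(a). ∎

## VI. Examples

In this section, we evaluate the bounds for the scalar setting of Section V. The threshold $\kappa^*$ does not depend on the location or the scale of the noise.

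| Noise | $\tau(w)/\sigma^2$ | $\kappa^*$ |
|---|---|---|
| Gaussian | $1$ | $1$ |
| Uniform on $(-1,1)$ | $\frac32(1-w^2)$ | $72/35$ |
| Laplacian with scale $1$ | $\frac12(1+\lvert w\rvert)$ | $65/16$ |
| Exponential with mean $1$ | $w$ | $24$ |

A centered Gaussian regressor with $\mathbb E|\varphi|=1$ has $\mathbb E\varphi^4=3\pi^2/4\approx7.4$. For uniform or Laplacian noise, the RPS constant is therefore minimax whenever $\kappa$ is large enough to admit this regressor. At the other extreme, discrete noise has $Q'=0$ almost everywhere, so $\mathrm{Rad}^*_\kappa=0$ for every $\kappa>1$.

For the two noise families simulated in [1], the loss of information can be seen in elementary systems.

*Laplacian noise.* Let $\psi$, a standard exponential $E$ and a standard normal $N$ be independent. Put $\varphi=\psi E$ and $W=|\varphi|^{1/2}N$. The characteristic function of $W$ is $(1+t^2/2)^{-1}$, so $W$ is Laplacian with variance one, and it is independent of $\psi=\operatorname{sign}(\varphi)$. Given $\varphi$, the output is $\mathcal N(\varphi\theta^*,|\varphi|)$. The maximum likelihood estimate is $\sum\psi_tY_t/\sum\psi_t\varphi_t$, which is the correlation estimate of [1]. The Fisher information is $1=\sigma^{-2}$, whereas it is $2$ when $\varphi=\psi$.

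*Exponential noise.* Let $W$ be standard exponential. If $\varphi=\psi$, the interval $\{\theta:\varepsilon_t(\theta)\ge0\text{ for all }t\}$ always contains $\theta^*$ and has length $O_P(1/n)$. If instead $\varphi=\psi Y$ and $|\theta^*|<1$, then $Y=W/(1-\psi\theta^*)$. This is a smooth scale family with Fisher information $1=\sigma^{-2}$ at $\theta^*=0$. By Theorem 2(b), the rate $1/n$ is lost in the worst case for every $\kappa>1$.

## VII. Conclusions

We have determined how far the size of RPS regions can be reduced when only the co-regressors are independent of the noise. For regular noise and a large moment bound on the regressors, even complete knowledge of the noise distribution gives no first-order improvement in the worst case. For scalar systems with signed co-regressors, the functional $J_\kappa$ measures the remaining gain, and an exact permutation method realizes it.

The size bounds are asymptotic and concern i.i.d. samples. We have not determined the exact constant at finite $\kappa$ for $d>1$, or closed the factor $z_{(1+p)/2}/z_p$ in the radius bound.

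## References

[1] Sz. Szentpéteri and B. Cs. Csáji, "Finite-sample identification of linear regression models with residual-permuted sums," arXiv:2406.05440, 2024.

[2] B. Cs. Csáji, M. C. Campi, and E. Weyer, "Sign-Perturbed Sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[3] S. Kolumbán, I. Vajk, and J. Schoukens, "Perturbed datasets methods for hypothesis testing and structure of corresponding confidence sets," *Automatica*, vol. 51, 2015.

[4] E. Weyer, M. C. Campi, and B. Cs. Csáji, "Asymptotic properties of SPS confidence regions," *Automatica*, vol. 82, 2017.

[5] Sz. Szentpéteri and B. Cs. Csáji, "Sample complexity of the Sign-Perturbed Sums method," arXiv:2409.01243, 2024.

[6] Sz. Szentpéteri, P. Kovács, and B. Cs. Csáji, "Non-asymptotic confidence regions for separable nonlinear models," arXiv:2610.39549, 2026.

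[7] P. J. Bickel, "On adaptive estimation," *Ann. Statist.*, vol. 10, 1982.

[8] G. W. Imbens and P. R. Rosenbaum, "Robust, accurate confidence intervals with a weak instrument: Quarter of birth and education," *J. Roy. Statist. Soc. A*, vol. 168, 2005.

[9] P. Tuvaandorj, "Robust permutation tests in linear instrumental variables regression," *J. Amer. Statist. Assoc.*, 2024, arXiv:2111.13774.

[10] D. W. K. Andrews and V. Marmer, "Exactly distribution-free inference in instrumental variables regression with possibly weak instruments," *J. Econometrics*, vol. 142, 2008.

[11] M. D. Cattaneo, R. K. Crump, and M. Jansson, "Optimal inference for instrumental variables regression with non-Gaussian errors," *J. Econometrics*, vol. 167, 2012.

[12] C. Hansen, J. B. McDonald, and W. K. Newey, "Instrumental variables estimation with flexible distributions," *J. Bus. Econ. Statist.*, vol. 28, 2010.

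[13] A. Poirier, "Efficient estimation in models with independence restrictions," *J. Econometrics*, vol. 196, 2017.

[14] G. Chamberlain, "Asymptotic efficiency in estimation with conditional moment restrictions," *J. Econometrics*, vol. 34, 1987.

[15] C. Stein, *Approximate Computation of Expectations*. IMS, 1986.

[16] T. Cacoullos and V. Papathanasiou, "Characterizations of distributions by variance bounds," *Statist. Probab. Lett.*, vol. 7, 1989.

[17] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[18] J. W. Pratt, "Length of confidence intervals," *J. Amer. Statist. Assoc.*, vol. 56, 1961.

[19] C. Stein, "Confidence sets for the mean of a multivariate normal distribution," *J. Roy. Statist. Soc. B*, vol. 24, 1962.

[20] W. Hoeffding, "A combinatorial central limit theorem," *Ann. Math. Statist.*, vol. 22, 1951.

[21] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.
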